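# Smallest Decision Diagrams with Diverging and Converging Branches

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduced nonserial decision diagram (DD) is the unique smallest DD on its dependency tree. This paper determines the dependency graphs to which that theorem extends, and it shows how to minimize over the graph as well. For feasible problems with finite domains and arbitrary objective functions, uniqueness holds on every polytree on which the problem can be represented, so that branches may converge as well as diverge. On every other connected acyclic dependency graph, uniqueness fails, and meeting prescribed layer sizes is NP-hard when the domains are part of the input. For each variable ordering there is a unique finest diverging tree, whose reduced DD is smallest in every layer among all formulations of the problem. Given a polytree DD, one can also find a smallest DD among all polytrees of bounded in-degree that split the ordering into intervals, in time polynomial in the input and output. Finally, some set packing problems with $N$ variables have polytree DDs of polynomial size but need $N^{\Omega(\log N)}$ nodes in every nonserial DD, tree decision diagram, and ordered DD with conjunctive decomposition. This gap is best possible up to a constant in the exponent.

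**Keywords:** nonserial decision diagrams, canonical forms, polytrees, dynamic programming, set packing

## 1 Introduction

Decision diagrams (DDs) owe much of their usefulness to a theorem of Bryant [6]. Once the variables are ordered, a Boolean function has exactly one reduced DD, and no DD with that ordering is smaller. Theorem 1 of a recent paper [1] carries this result over to nonserial DDs, whose layers are arranged in a tree derived from the ordering and the primal graph.

That theorem has three limitations. It concerns only the feasible set. Its tree depends on how the constraints happen to be written. And information flows only away from the root, although nonserial dynamic programming has long dealt with converging branches and loops as well [2].

Several related results are known. Canonical forms on a fixed diverging tree, with or without weights, were obtained by Mateescu, Dechter and Marinescu [14]. Hooker [12] treats nonseparable objectives in serial DDs. The tree decision diagrams (TDDs) of Capelli et al. [8] have only converging branches and possess a unique smallest form on a fixed tree. They can be moved to another *given* tree in output-polynomial time [4, 9]. Lai, Liu and Yin [13] obtain canonical ordered DDs with conjunctive decomposition, called OBDD[∧], by splitting each subfunction separately.

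Blum and Drewes [5] minimize deterministic automata on directed acyclic graphs. An unweighted polytree DD can be read as such an automaton, so we regard the unweighted case of our Theorem 1 as essentially theirs. What we add is the following:

- A uniqueness and minimality theorem for arbitrary objective functions on polytrees, with an exact criterion for representability (Sections 3 and 4).
- A unique finest diverging tree for each ordering. Its reduced DD is smallest over all formulations, where [1, 14] minimize on one tree (Section 5).
- An output-polynomial algorithm that takes a polytree DD and minimizes over all polytrees of bounded in-degree that conform to an ordering, where [4, 9] require the target tree (Section 6).
- A proof that uniqueness fails on every dependency graph with a loop, and that meeting layer bounds on it is NP-hard for general finite domains (Section 7).
- A superpolynomial size advantage, on set packing problems, over the DDs of [1, 8, 13, 14] under all trees and orderings (Section 8).

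Two other canonical forms lie outside our model, and we claim no size advantage over them. Canonical sentential decision diagrams need not be smallest [16]. The algebraic TDDs of [9] replace nodes and transitions by vector spaces and signed linear combinations.

## 2 Basic Definitions

We begin with a small set packing problem on the sets
$$E_1=\{A\},\quad E_2=\{B\},\quad E_3=\{A,B,C,D\},\quad E_4=\{C\},\quad E_5=\{D\},$$
where $x_i=1$ when $E_i$ is selected. Arrange the variables on the edges $1\to3$, $2\to3$, $3\to4$, $3\to5$. Each edge carries two nodes, which say whether one element is free or taken. Vertex 3 permits $x_3=1$ only if both incoming nodes say "free," and it reports its decision on both outgoing edges. Two branches therefore converge at vertex 3, and two diverge from it.

In general, a *problem* is a function $f(x_1,\dots,x_n)$, $n\ge2$, on a product of finite domains, with values in $\mathbb R\cup\{-\infty\}$. A solution $x$ is *feasible* when $f(x)>-\infty$, and we assume that one exists.

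A *dependency graph* $G$ is a connected directed acyclic graph without parallel edges, whose vertex set $V$ includes $1,\dots,n$. Any further vertex is *auxiliary* and is treated as a variable with one value. A *loop* is a cycle of the underlying undirected graph, and $G$ is a *polytree* if it has no loop. A polytree is *diverging* if all in-degrees are at most 1, and *converging* if all out-degrees are at most 1.

A *DD on $G$* has a finite *layer* $L_e$ of nodes for each edge $e$, and a set of *transitions* at each vertex $v$. A transition consists of an input node on each edge entering $v$, a value of $x_v$, an output node on each edge leaving $v$, and a real *benefit*. No two transitions at $v$ have the same inputs and value.

A *run* of $x$ is a choice of one transition at each $v$, with value $x_v$, such that the two ends of every edge use the same node. Since $G$ is acyclic, $x$ has at most one run. The DD *represents* $f$ if exactly the feasible solutions have runs, and the benefits in the run of $x$ sum to $f(x)$.

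The *size* of a DD is its number of nodes, and its *width* is the size of its largest layer. As input to an algorithm, a DD is given by listing its domains and transitions, with rational benefits.

The nonserial DDs of [1] are DDs on diverging polytrees. Their layer for $x_j$ is our layer on the edge entering $j$, and we do not count root or terminal nodes. TDDs are DDs with zero benefits on converging polytrees of in-degree at most 2, with the variables at the leaves.

## 3 States and Compilation

In the example, a node on edge $3\to4$ summarizes all that $x_4$ needs to know about the other variables. Such summaries can be defined from $f$ alone.

For $U\subseteq V$ and feasible $x$, the *section* on $U$ at $x$ is the function $z\mapsto f(x_{V\setminus U},z)$. Let $m_U(x)$ be its maximum. The *state* $s_U(x)$ is the section minus $m_U(x)$, and $S(U)$ is the set of these states. Both $m_U(x)$ and $s_U(x)$ depend only on $x_{V\setminus U}$, and auxiliary vertices have no effect on them. If $s_U(x)=s_U(x')$, then
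$$f(x'_{V\setminus U},z)=f(x_{V\setminus U},z)+m_U(x')-m_U(x)\quad\text{for all }z. \tag{1}$$

A partition $U_1,\dots,U_r$ of $U$ is *independent* if every section on $U$ is a sum of functions on the parts. Fixing all but one part at their values in $x$ shows that each summand is a section plus a constant. Independence is therefore equivalent to
$$s_U(x)=s_{U_1}(x)+\dots+s_{U_r}(x)\quad\text{for all feasible }x. \tag{2}$$
In this case $s_U(x)$ determines each $s_{U_j}(x)$, by maximizing over the other parts.

**Lemma 1** *(a) Uniting parts of an independent partition, or intersecting all parts with a subset, preserves independence. (b) So does replacing a part by an independent partition of that part. (c) Every $U$ has a finest independent partition, whose parts we call its blocks. A partition of $U$ is independent if and only if each part is a union of blocks.*

*Proof* For (a), add summands, or fix the deleted variables at their values in $x$. Part (b) follows by substitution in (2). By (a) and (b), the common refinement of two independent partitions is independent, which gives (c). ∎

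Deleting an edge $e$ from a polytree leaves a *tail side* $T_e$ and a *head side* $H_e$. For a vertex $v$, let $U_v$ be the union of the head sides of the edges leaving $v$. Then $V$ is the disjoint union of $\{v\}$, $U_v$, and the tail sides of the edges entering $v$.

For $q\in L_e$ and an assignment $z$ to $H_e$, let $B_q(z)$ be the total benefit on $H_e$ when $e$ carries $q$. We set $B_q(z)=-\infty$ if there is no such partial run.

**Lemma 2** *A problem $f$ can be represented on a polytree $G$ if and only if, for every $v$, the head sides of the edges leaving $v$ form an independent partition of $U_v$. In that case $f$ is represented by a DD $D(f,G)$ with layers $L_e=S(H_e)$.*

*Proof* In any DD for $f$, a section on $U_v$ is a constant plus the functions $B_q$ of the outputs at $v$. This proves necessity.

For sufficiency, let each feasible $x$ contribute a transition at each $v$. It has value $x_v$, node $s_{H_e}(x)$ on every edge $e$ at $v$, and benefit
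$$m_{U_v}(x)-\sum_{e\text{ entering }v}m_{H_e}(x). \tag{3}$$

Suppose $x$ and $x'$ give the same inputs and value at $v$. For each $e$ entering $v$ in turn, replace $x_{T_e}$ by $x'_{T_e}$. By (1), this adds $m_{H_e}(x')-m_{H_e}(x)$ to the section on $U_v$. Hence $x$ and $x'$ have the same benefit (3) and the same state on $U_v$. By (2), they have the same outputs. We have therefore defined a DD in which every feasible solution has a run.

Write $\sigma_e=f(x)-m_{H_e}(x)$. Evaluating (2) at $x$ gives $m_{U_v}(x)=f(x)-\sum_{e\text{ leaving }v}\sigma_e$. The benefits in the run of $x$ thus sum to
$$|V|f(x)-\sum_e\sigma_e-\sum_e\bigl(f(x)-\sigma_e\bigr)=f(x),$$
because $G$ has $|V|-1$ edges.

It remains to show that any $x$ with a run is feasible. We claim that for each connected $X\subseteq V$, some feasible solution uses the same transitions as $x$ on $X$. This holds by construction when $|X|=1$. Otherwise split $X$ at an edge $e$, and take solutions $x^1,x^2$ for $X\cap T_e$ and $X\cap H_e$ by induction. They have the same state on $H_e$, so $(x^1_{T_e},x^2_{H_e})$ is feasible by (1). Its run is obtained by splicing the two runs at $e$, which proves the claim. For $X=V$ the solution is $x$ itself. ∎

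## 4 Reduced DDs on Polytrees

If $B$ were removed from $E_3$ in the example, vertex 3 would treat the two nodes on edge $2\to3$ alike, and they could be merged. Adapting a term from [8], we call distinct nodes $q,q'$ on an edge entering $v$ *twins* if substituting $q'$ for $q$ turns the transitions at $v$ with input $q$ into exactly those with input $q'$, benefits included.

A DD on a polytree is *trim* if every node and transition occurs in a run. It is *normalized* if $\max B_q=0$ for every node $q$. It is *reduced* if it is trim, is normalized, and has no twins. For trim diverging DDs with zero benefits, this is the notion used in [1].

**Theorem 1** *If $f$ can be represented on a polytree $G$, then $D(f,G)$ is the only reduced DD for $f$ on $G$, up to renaming nodes. No DD for $f$ on $G$ has fewer nodes in any layer or fewer transitions at any vertex, and every one of minimum size becomes $D(f,G)$ when normalized. Furthermore, $D(f,G)$ can be computed in polynomial time from any DD for $f$ on $G$.*

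*Proof* We first reduce an arbitrary DD. For each node $q$ and each end $v$ of its edge, compute the best benefit of a partial run on the side of $v$ that uses $q$. This is the maximum, over transitions at $v$ that use $q$, of the benefit plus the corresponding values on the far sides of the other edges at $v$. A transition occurs in a run exactly when the far-side values of all its nodes are finite. We can therefore trim the DD in polynomial time.

Next, for each node $q$, subtract $\max B_q$ from the benefits of transitions with input $q$ and add it to those with output $q$. This preserves the value of every run and changes no other function $B_{q'}$. It therefore normalizes the DD.

Finally, while twins $q,q'$ exist, delete $q'$ and the transitions with input $q'$, and replace output $q'$ by $q$. This preserves $f$, trimness and normalization. We reach a reduced DD in polynomial time without adding a node or transition.

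Now consider any reduced DD for $f$. If the run of $x$ uses $q\in L_e$, then $B_q=s_{H_e}(x)$. Thus $q\mapsto B_q$ maps $L_e$ onto $S(H_e)$. Suppose this map is not injective for some edge $e$, and choose such an edge whose head $v$ is latest in a topological order. Let $B_q=B_{q'}$ with $q\ne q'$.

Take a transition $\tau$ at $v$ with input $q$, and a solution $x$ whose run uses it. Since $B_{q'}(x_{H_e})$ is finite, the partial run from $q'$ uses some transition $\tau'$ at $v$. It has the same value as $\tau$. It also has the same other inputs, because these are determined by $x$ on their tail sides.

For an edge $g$ leaving $v$, vary only the variables in $H_g$. Since $B_q=B_{q'}$, the outputs of $\tau$ and $\tau'$ on $g$ have functions $B$ that differ by a constant. These functions are equal by normalization, and so the outputs are equal by the choice of $e$. The equation $B_q(x_{H_e})=B_{q'}(x_{H_e})$ now forces the two benefits to be equal. By symmetry $q$ and $q'$ are twins, a contradiction.

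The nodes are therefore the states, and by trimness the transitions are those of $D(f,G)$. In a normalized DD, $m_{H_e}(x)$ is the benefit collected on $T_e$, and $m_{U_v}(x)$ is the benefit collected outside $U_v$. The benefits are thus given by (3). This proves uniqueness, and minimality follows from the reduction procedure.

A DD of minimum size loses no node in that procedure. Nor does it lose a transition, since a transition whose nodes all occur in runs can be completed to a run by splicing. Only normalization changes it. ∎

The theorem supplies the subroutines needed for choosing a graph. A *list* for $U$ contains one feasible solution for each state in $S(U)$. Working with such representatives follows the TDD restructuring algorithm of [4].

**Lemma 3** *Fix $d$, and suppose a polytree DD for $f$ is given.*

*(a) In polynomial time one can extend a partial assignment to a feasible solution if possible, compute $m_U(x)$, and decide whether $s_U(x)=s_U(x')$.*

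*(b) In polynomial time one can decide whether $H\subseteq U$ is a union of blocks of $U$.*

*(c) Let $T_1,\dots,T_r,J,U$ be disjoint sets that cover the variables, where $r\le d$ and $|J|\le1$. Let $H$ be a union of blocks of $U$. From lists for the complements of $T_1,\dots,T_r$, one can compute a list for $H$ in polynomial time.*

*(d) If $f$ can be represented on a given polytree $G$ of in-degree at most $d$, then $D(f,G)$ can be computed in time polynomial in the input and the size of $D(f,G)$.*

*Proof* (a) Variables are fixed by deleting transitions, and maxima are found by the recursion above. Two DDs on the same polytree are compared by reducing both and matching their transitions in topological order.

(b) Let $y,a,b$ range over assignments to the complement of $U$, to $H$, and to $U\setminus H$. The partition $\{H,U\setminus H\}$ is independent if and only if
$$f(y,a,b)+f(y,a',b')=f(y,a,b')+f(y,a',b)$$
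holds identically. Necessity is immediate, and sufficiency follows by choosing $(y,a',b')$ feasible. Each side is represented on the given polytree by running two copies of the DD in parallel, with a pair of values at each vertex of $U$. This at most squares the number of transitions. Compare the two sides as in (a).

(c) Choose a listed assignment on each $T_j$ and a value on $J$ in all possible ways. Extend each combination to a feasible solution when possible, and retain one solution for each state on $H$. No state is missed. Indeed, by (1), replacing each $x_{T_j}$ by its listed representative preserves feasibility and $s_U(x)$, which determines $s_H(x)$.

(d) Apply (c) at the vertices of $G$ in topological order. The combinations found at $v$ give all transitions at $v$, and (3) gives their benefits. ∎

## 5 The Finest Dependency Tree

Consider the constraints $x_i=x_{i+n/2}$ for $i\le n/2$, together with the redundant constraint $\sum_i x_i\le n$ on 0–1 variables. The primal graph is complete, so the dependency tree of [1] is a path and the reduced DD has width $2^{n/2}$. Yet another tree with the same ordering gives width 2.

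A *forward tree* is a diverging polytree without auxiliary vertices in which every edge $i\to j$ has $i<j$. The serial path is a forward tree, as is the dependency tree of any formulation with a connected primal graph.

**Theorem 2** *Among the forward trees on which $f$ can be represented, there is exactly one, $G^*$, in which the subtree of each vertex is contained in its subtree in all the others. For every $j\ge2$, the layer entering $j$ in $D(f,G^*)$ is no larger than the layer entering $j$ in any DD for $f$ on any forward tree. Given a polytree DD for $f$, one can compute $G^*$ in polynomial time, and $D(f,G^*)$ in time polynomial in the input and output.*

*Proof* Build $G^*$ from the top. Vertex 1 has subtree $C_1=\{1,\dots,n\}$. The children of $i$ are the least elements of the blocks of $C_i\setminus\{i\}$, and each child $j$ has its block as subtree $C_j$. By Lemma 2, $f$ can be represented on $G^*$.

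Let $G$ be any forward tree on which $f$ can be represented. We claim that for $j\ge2$, the maximal subtrees of $G$ contained in $\{j,\dots,n\}$ form an independent partition. For $j=2$ this is Lemma 2. In general $j$ is the root of one of these subtrees. To pass to $j+1$, delete $j$ by Lemma 1(a) and split its subtree by Lemmas 2 and 1(b).

In $G^*$ each of these subtrees is a block of some set, so by Lemma 1(b) it has no nontrivial independent partition. By Lemma 1(a), these subtrees are then exactly the blocks of $\{j,\dots,n\}$. In particular, $C_j$ is the block containing $j$.

The subtree $C'_j$ of $j$ in $G$ is a union of these blocks, so $C_j\subseteq C'_j$. Since the subtrees determine the tree, $G^*$ is unique. Moreover, $\{C_j,C'_j\setminus C_j\}$ is independent. Hence $s_{C'_j}(x)$ determines $s_{C_j}(x)$, and $|S(C_j)|\le|S(C'_j)|$. Theorem 1 gives the claim about layers.

To compute $G^*$, find the blocks of $\{j,\dots,n\}$ for $j=n,\dots,2$. A block of $\{j+1,\dots,n\}$ is the subtree of a child of $j$ exactly when it is not a union of blocks of $\{j,\dots,n\}$. Lemma 3(b) tests this. Those blocks merge with $j$, and the others persist. The blocks of $\{2,\dots,n\}$ are attached to vertex 1, and Lemma 3(d) yields the DD. ∎

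Other forward trees may tie with $G^*$ in size. It is the containment property that singles out $G^*$.

## 6 The Best Polytree for an Ordering

We now let the algorithm choose the direction of every edge as well as the shape of the tree. A polytree *conforms* to the ordering $1,\dots,n$ if every auxiliary vertex has degree at least 3 and, for each edge, the variables on the side not containing vertex 1 form an interval.

There are exponentially many conforming polytrees. They include the serial path in both directions and every forward tree that has the ordering as a depth-first preorder. They also cover every TDD whose leaves follow the ordering. For this, replace its root $u\to r\leftarrow v$ by $u\to v$, which gives in-degree at most 3 and only removes a layer from the reduced DD.

**Theorem 3** *Fix $d\ge1$. Given a polytree DD for $f$ and an ordering, one can compute a DD for $f$ of minimum size among all DDs on conforming polytrees of in-degree at most $d$. The time is polynomial in the input and that minimum size. The output depends only on $f$, $d$ and the ordering.*

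*Proof* By Theorem 1, we must minimize $\sum_e|S(H_e)|$ over the conforming polytrees of in-degree at most $d$ that satisfy Lemma 2. Let $K^*$ be the minimum, which exists because the serial path qualifies. Call the intervals in $\{2,\dots,n\}$ and their complements *candidates*. Some candidates may have exponentially many states, so we work with a bound $K$.

Initially no candidate is listed. Apply Lemma 3(c) to every choice of at most $d$ listed candidates with disjoint complements, every admissible $J$, and every candidate $H$ that is a union of blocks of the remaining set $U$. Keep the list for $H$ if its length is at most $K$, and repeat until nothing changes. This takes $n^{O(d)}$ applications.

If a qualifying polytree has $|S(H_e)|\le K$ for all $e$, then all its head sides become listed, by induction in topological order. Give a listed candidate $H$ the cost $|S(H)|$, and give the others infinite cost.

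We minimize total cost by dynamic programming. A *branch* consists of an edge and its side not containing vertex 1. Let $c(A,\delta)$ be the least cost of a branch whose variables form the interval $A$ and whose top edge has direction $\delta$, subject to our conditions at all its vertices.

At the top vertex $v$, enumerate its variable $J\subseteq A$, which is empty if $v$ is auxiliary. Also enumerate the disjoint intervals of the sub-branches directed into $v$, observing the bound $d$. There are $n^{O(d)}$ choices, and each determines the variables of $U_v$. If the top edge leaves $v$, test that the complement of $A$ is a union of blocks of $U_v$.

The rest of $A$ must be cut into intervals for sub-branches directed out of $v$. By Lemma 1(c), the condition of Lemma 2 is that each of these be a union of blocks of $U_v$. The cheapest way to cut is therefore a shortest path problem. We permit only proper subintervals of $A$, which is exactly the degree condition on auxiliary vertices. The recursion ends with the same calculation at vertex 1, where there is no top edge.

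Every finite value obtained is the size of a DD for $f$, and the value is $K^*$ when $K\ge K^*$. Try $K=1,2,4,\dots$ until the value is at most $K$. This happens with $K<2K^*$, and Lemma 3(d) then builds the DD. All costs and tests depend only on $f$, so a fixed rule for breaking ties makes the output independent of the input DD. ∎

Applying Theorem 3 to a depth-first preorder of $G^*$ gives a DD no larger than $D(f,G^*)$. It is therefore no larger than the reduced DD of [1] for any formulation with the original ordering.

## 7 Dependency Graphs with Loops

On a polytree, Theorem 1 shows that bounds on the layer sizes can be met exactly when the reduced DD meets them. Both uniqueness and this easy test are lost in the presence of any loop. The coloring argument below goes back to Witsenhausen [17]. A related hardness result for visibly pushdown automata appears in [11].

**Theorem 4** *Let $G$ be a dependency graph with a loop.*

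*(a) Some problem with a 0–1 variable at each vertex has at least three DDs of minimum size on $G$, no two with the same layer sizes.*

*(b) For this fixed $G$, it is NP-hard to decide, given a DD on $G$ with arbitrary finite domains and bounds $w_e$, whether an equivalent DD on $G$ has $|L_e|\le w_e$ for all $e$.*

*(c) When $G$ and the domains are part of the input, minimizing size is NP-hard even if $G$ is a single loop.*

*Proof* All benefits in the proof are zero. Let $C$ be a loop with $\ell\ge3$ vertices.

(a) Require the variables on $C$ to be equal. In any DD for this problem, the edges with at least two nodes must connect all vertices of $C$. Otherwise some component $X$ of these edges contains part of $C$ but not all of it. Splicing the all-one run on $X$ with the all-zero run elsewhere would give a run of an infeasible solution.

The size thus exceeds the number of edges by at least $\ell-1$. To attain this bound, omit any one edge of $C$. On the other edges of $C$, let the tail send its value and the head compare it with its own. All remaining layers have one node. This gives $\ell$ different DDs of minimum size.

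(b) Set $w_e=1$ off $C$, and give a single value to each variable not mentioned below. Sources and sinks refer to the orientation of $C$.

*Case 1: $C$ has one source $a$ and one sink $c$.* One of the two paths from $a$ to $c$ has an interior vertex $b$. We reduce from bin packing with positive item sizes $s_1,\dots,s_m$ in unary and $k$ bins of capacity $\kappa$, which is NP-hard [10]. The feasible solutions are
$$(x_a,x_b,x_c)=(i,j,(i,j)),\qquad 1\le i\le m,\quad 1\le j\le s_i.$$
Forwarding all values along $C$ gives an input DD of polynomial size. Impose the bound $m$ from $a$ to $b$, the bound $\kappa$ from $b$ to $c$, and the bound $k$ on the other path.

Given a packing, $a$ sends $i$ to $b$ and the bin of item $i$ to $c$. Vertex $b$ checks that $j\le s_i$ and sends the position of unit $(i,j)$ within its bin. Then $c$ can check $x_c$.

Conversely, suppose a DD meets the bounds. The last node on the path avoiding $b$ depends only on $i$, and we take it as the bin of $i$. Distinct feasible solutions bring distinct pairs of nodes to $c$, since otherwise their transitions at $c$ could be exchanged. Each bin therefore receives at most $\kappa$ units.

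*Case 2: $C$ has sources $a,b_1,\dots,b_r$ in cyclic order, with $r\ge1$.* Let $c$ be the sink between $a$ and $b_1$, and $c'$ the other sink next to $a$. We reduce from 3-coloring a graph $Q$ without isolated vertices [10]. Variables $x_a,x_c$ range over vertices of $Q$, and the $x_{b_i}$ over its edges. A solution is feasible when all $x_{b_i}$ equal one edge $\beta$, and $x_a=x_c\in\beta$. Forwarding all values again gives an input DD. Impose the bound 3 from $a$ to $c$, and $|V(Q)|+|E(Q)|$ elsewhere on $C$.

Given a coloring, $a$ sends the color of $x_a$ to $c$, and all other paths forward the value of their source. The sinks between the $b_i$ check equality, and $c'$ checks that $x_a\in\beta$. Sink $c$ checks that $x_c$ is the endpoint of $\beta$ with the color received.

Conversely, in any equivalent DD that meets the bounds, one node entering $c$ along $C$ is a function $\varphi(x_a)$ and the other is a function of $x_{b_1}$. Suppose $\varphi(u)=\varphi(u')$ for an edge $uu'$. Exchanging transitions at $c$ would give a run with $x_a=u$ and $x_c=u'$. Hence $\varphi$ is a proper coloring.

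(c) Use the problem of Case 2 with $G=C$ and $r=1$. Let the path from $a$ to $c$ have $L=|V(Q)|+2|E(Q)|+1$ edges, and let the other three paths be single edges. If $Q$ is 3-colorable, the construction has size less than $4L$.

Otherwise, in any equivalent DD, $\varphi$ is still a proper coloring and so takes at least four values. Each layer on the long path determines $\varphi$ and thus has at least four nodes. The size is then at least $4L$. ∎

Theorems 1 and 4 together say that the polytrees are exactly the dependency graphs on which smallest DDs are always unique.

## 8 Size Comparison: Set Packing

It remains to measure what is gained by mixing the two kinds of branches. We use the stable sets of a graph, which become the solutions of a set packing problem when each vertex is given the set of its incident edges.

An OBDD[∧] [13] is a rooted acyclic diagram with terminals 0 and 1, decision nodes, and conjunction nodes. The variables follow a fixed order on every path, and the children of a conjunction node mention disjoint sets of variables.

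**Theorem 5** *There are set packing problems with arbitrarily many variables $N$ that have DDs of size $N^{O(1)}$ on polytrees of maximum degree 3, while each of the following needs $N^{\Omega(\log N)}$ nodes to represent their feasible sets:*

*(a) any OBDD[∧], and any DD on a diverging polytree;*

*(b) any DD on a converging polytree of in-degree at most 2, and hence any TDD.*

*On the other hand, a DD on a polytree with $\nu$ vertices and at most $M$ transitions per vertex has an equivalent serial DD of width at most $M^{\log_2\nu}$.*

As in Razgon's lower bound for serial DDs [15], we replace the vertices of a tree by cliques. Let $R_1$ be a single edge. Form $R_{h+1}$ from three copies of $R_h$ by joining a leaf of each to a new center with a path of length 2. Then $R_h$ has maximum degree at most 3 and has $4\cdot3^{h-1}-2$ vertices. The next lemma is a version of the standard pathwidth argument for trees.

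**Lemma 4** *Every ordering of the vertices of $R_h$ has a prefix such that $h$ edges between the prefix and its complement form an induced matching of $R_h$.*

*Proof* The case $h=1$ is clear. For $R_{h+1}$, choose a prefix that works for each of the three copies, and number the copies by nondecreasing prefix length. The second prefix contains a vertex of the first copy and omits a vertex of the third. The path between these vertices has an edge leaving the prefix. Neither end of that edge lies in or is adjacent to the second copy, so it can be added to the matching there. ∎

For $h\ge5$, set $k=2^h$ and $m=16h$. The graph $P$ has vertices $(t,\alpha,\gamma)$, where $t\in R_h$, $\alpha\in\mathbb F_2^h$, and $\gamma\in\{1,\dots,m\}$ is a *color*. The vertices with a given $t$ form a clique $K_t$. In addition, $(t,\alpha,\gamma)$ is adjacent to $(t',\beta,\gamma')$ when $tt'$ is an edge of $R_h$ and $\alpha\cdot\beta=1$. The graph $P'$ is obtained from $P$ by also joining all vertices of the same color.

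**Lemma 5** *For every ordering of these vertices there are a nonempty proper prefix $A$, a set $Z$ disjoint from $A$, and a family $\mathcal I$ of at least $2^{h(h-4)}$ subsets of $A$ that are stable in $P'$, with the following property. For $I\in\mathcal I$, the set $Z(I)$ of vertices of $Z$ with no neighbor in $I$ is the same in $P$ and $P'$, determines $I$, and induces a connected subgraph of $P'$ with at least two vertices.*

*Proof* Order the vertices $t$ of $R_h$ by the position of the $(km/8)$th vertex of $K_t$. Lemma 4 gives a prefix $A$ and an induced matching $t_1t'_1,\dots,t_ht'_h$ with
$$|K_{t_j}\cap A|\ge km/8>|K_{t'_j}\cap A|.$$

At least $m/16=h$ colors occur $k/16$ or more times in $K_{t_j}\cap A$. Otherwise this set would have fewer than $km/16+km/16$ vertices. We can therefore choose such a color $\gamma_j$ for each $j$, with all $\gamma_j$ distinct. Let $\mathcal I$ consist of the sets $\{(t_j,\alpha_j,\gamma_j):j\le h\}$ contained in $A$. They are stable in $P'$, and there are at least $(k/16)^h$ of them.

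Let $Z$ consist of the vertices of the cliques $K_{t'_j}$ that lie outside $A$ and have none of the chosen colors. In either graph, $(t'_j,\beta,\gamma)\in Z$ has no neighbor in $I$ exactly when $\alpha_j\cdot\beta=0$.

Call a color *available for $j$* if it occurs more than $k/2$ times in $K_{t'_j}\cap Z$. Fewer than $m/4$ colors occur $k/2$ or more times in $K_{t'_j}\cap A$. Hence more than $3m/4-h>m/2$ colors are available.

The vectors $\beta$ that occur with an available color span $\mathbb F_2^h$, so $Z(I)$ determines $\alpha_j$. At least one of these vectors is orthogonal to $\alpha_j$, so $Z(I)\cap K_{t'_j}$ contains every color available for $j$. Any two indices share an available color, and connectivity in $P'$ follows. ∎

*Proof of Theorem 5* Take disjoint copies of $P$ and $P'$, and join every vertex of one to every vertex of the other. Add a clique $Y$ with a vertex $y_{pq}$ for each unordered pair of distinct vertices $p,q$ of $P$, and join $y_{pq}$ to $p$ and $q$. The resulting graph has $N=2^{\Theta(h)}$ vertices.

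*The small DD.* Root $R_h$ at a leaf, and replace each vertex $t$ by a path through $K_t$. Direct this tree toward the root for $P'$, and away from the root for $P$. Lead from the first root to the second by a directed path through $Y$. The result is a polytree of maximum degree 3.

Within $P'$, a node records the colors used so far and the vertex selected, if any, in the current clique and in each child clique. This takes at most $2^m(km+1)^3$ nodes. Afterward a node records whether anything was selected in $P'$, together with the selections in $Y$, in the current clique and in its parent clique. This takes at most $2(|Y|+1)(km+1)^2$ nodes. These records suffice to check every edge of the graph, and both bounds are $N^{O(1)}$.

*Lower bound (a).* A diverging DD becomes an OBDD[∧] with at most one decision node for each of its nodes and one for its root. It therefore suffices to count decision nodes in an OBDD[∧]. Fix all variables outside $P'$ to zero, and apply Lemma 5 to the order on $P'$.

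For $I\in\mathcal I$, descend from the root as in [7]. Follow $I$ at decision nodes for $A$, follow all children at conjunction nodes, and stop at terminals and other decision nodes. Terminal 0 is not reached, because $I$ is stable. Two distinct stopping nodes lie below different children of a conjunction node, so they mention disjoint variables. Their conjunction describes the stable completions of $I$, and each accepts the empty completion.

If $p,q\in Z(I)$ are adjacent, all stopping nodes accept $\{p\}$ and $\{q\}$, but one rejects $\{p,q\}$. That node mentions both variables. By connectivity, a single stopping node $u$ mentions all of $Z(I)$. Then $Z(I)$ consists of those $p\in Z$ that $u$ mentions and for which $u$ accepts $\{p\}$. Thus $u$ determines $I$, and there are at least $2^{h(h-4)}$ decision nodes.

*Lower bound (b).* Let the DD have width $W$. Call a tail side $T$ *open* if for every $p\in T\cap P$ there is a $q\in P\setminus T$ with $y_{pq}\notin T$.

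If $T$ is open, then $T\cap P$ has at most $W$ stable subsets. Indeed, if $p$ belongs to one such subset and not another, then $y_{pq}$ can be added to the second but not the first. The two subsets must produce different nodes on the edge leaving $T$.

Of two edges entering a vertex, at least one has an open tail side. For if $p$ violates the condition for one side and $q$ for the other, then $y_{pq}$ belongs to both of these disjoint sets.

Walk backward from the sink to a source, setting aside an open tail side wherever two edges enter. Now traverse this path forward. At each vertex, list the vertices of $P$ in the tail side set aside there, followed by the vertex itself if it belongs to $P$. Apply Lemma 5 to this ordering.

The prefix $A$ has the form $(T_e\cap P)\cup A'$, where $e$ lies on the path and $A'$ is empty or contained in an open tail side. The set $Z(I)$ is determined by $I\cap A'$ and the node that the solution $I\cap T_e$ produces on $e$. Hence $W^2\ge2^{h(h-4)}$. Both lower bounds are $N^{\Omega(\log N)}$.

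*The serial DD.* We adapt the halving argument used for other diagrams in [3, 4]. Choose a centroid $v$ of the polytree. List the components attached by edges entering $v$, then $v$, then the other components, ordering each component recursively. This is a topological order in which each recursive call occupies consecutive positions.

Consider a gap between consecutive positions. The calls that span it are nested and at least halve in size, so there are at most $\log_2\nu$ of them. Every edge crossing the gap is incident with the centroid of one of these calls. The transitions at these centroids therefore determine the nodes on all crossing edges, and hence the state on the suffix. There are at most $M^{\log_2\nu}$ such states, and Lemma 2 gives the serial DD. ∎

A serial DD is both diverging and converging, and it yields an OBDD[∧]. The last part of the theorem thus shows that the exponent $\Omega(\log N)$ cannot be improved.

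## 9 Conclusions

The uniqueness theorem for reduced DDs extends to arbitrary objective functions and to any mixture of diverging and converging branches. It extends to no dependency graph with a loop. The mixture can reduce size from quasipolynomial to polynomial even for set packing.

The dependency tree also need not be taken from the constraints. The problem and the ordering determine a finest diverging tree, and a best conforming polytree of bounded in-degree can be found in output-polynomial time. Both algorithms start from an existing polytree DD and keep the ordering fixed. We have not tested them computationally, so the size of the savings on applied instances remains to be measured.
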